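# THE PRICE OF THE FALSE DISCOVERY RATE CONTROL IN SELECTING GROUPS OF EXPLANATORY VARIABLES VIA PENALIZED LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much power is lost when a penalized least squares estimator must control the group false discovery rate for a given design and all signals with at most $s$ relevant groups. The estimator is a global minimizer. Its penalty is arbitrary, convex or not, and may depend on the design but not on the response. Consider a typical Gaussian design with $n$ rows, $m$ groups of at most $\log m$ variables and unit noise variance, where $s\le m^{1-\varepsilon}$ and $n\ge Cs\log^2m$. Put $\omega=s\log m/\sqrt n$. The smallest effect at which such an estimator can detect $k\le s$ groups is of order $\sqrt{\log m}+\omega/\sqrt k$, and group SLOPE with a power-law tuning sequence attains it. Among all selection rules the optimal order is $\sqrt{\log m}$ when $n$ is at least twice the number of variables, and $\sqrt{\log m}+\sqrt{\omega/k}$ when $s\sqrt n\le m^{1-\varepsilon}$. Penalization itself can therefore cost a polynomial factor, which no choice of penalty removes.

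**Contents.** 1 Introduction. 2 Background. 3 Notations, mathematical tools and techniques. 4 Properties of penalized estimators. 5 Selection under restricted isometry. 6 Near-orthogonal situation. Appendices A and B.

## 1 Introduction

### 1.1 Motivation

Let $X=[X_1,\dots,X_m]$ be a given $n$ by $p$ design matrix, with columns divided into $m$ groups, and let

$$y=\sum_{j=1}^m X_j\beta_j+z,\qquad z\sim\mathcal N(0,\mathbf I_n). \tag{1.1}$$

The noise level is known and has been set to one. We want to find the relevant groups, those with $\beta_j\ne0$. A large part of model selection methodology reports the nonzero groups of

$$\hat b(y)\in\arg\min_b\Big\{\tfrac12\|y-Xb\|^2+h(b)\Big\}. \tag{1.2}$$

Information criteria with known variance, LASSO, group LASSO, SCAD, SLOPE and posterior modes differ only in the penalty $h$.

The thesis of Brzyski [1] looks for a penalty which controls the group false discovery rate (gFDR). It finds one, group SLOPE (gSLOPE), when different groups are orthogonal, and the guarantee then holds for every $\beta$. For the near-orthogonal situation, in which $X$ is a realization of a Gaussian matrix, it proposes a heuristic correction of the tuning parameters. The natural question is which penalty gives a guarantee in that situation, and at what cost in power.

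We answer this question for all penalties at once, up to constant factors. Once the guarantee has to cover many more than $\sqrt{n/\log m}$ relevant groups, every penalty fails to detect some signals which other valid rules detect.

The reason is as follows. Many effects, each too weak to be located, can add up to a large correlation between $y$ and a few irrelevant groups. A method controlling gFDR must often select nothing on such data. But the fit produced by (1.2) is a monotone function of $y$. It therefore cannot single out those groups when they are truly relevant and generate a smaller correlation.

### 1.2 Aims and Key Results

We call a selection rule *valid* if, for the given $X$, its gFDR is at most $q$ for every $\beta$ with at most $s$ relevant groups. Our aim is to find the smallest effect size at which a valid rule detects $k\le s$ relevant groups, both within the class (1.2) and outside it.

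Suppose that $X$ is a typical Gaussian design, groups have at most $\log m$ variables, $s\le m^{1-\varepsilon}$ and $n\ge Cs\log^2m$. Put

$$\omega:=\frac{s\log m}{\sqrt n}.$$

The main result, Theorem 5, gives the following orders, each with matching upper and lower bounds.

| Class of valid rules | Smallest detectable effect |
|---|---|
| Estimators (1.2), with any penalty | $\sqrt{\log m}+\omega/\sqrt k$ |
| All rules, if $s\sqrt n\le m^{1-\varepsilon}$ | $\sqrt{\log m}+\sqrt{\omega/k}$ |
| All rules, if $n\ge2p$ | $\sqrt{\log m}$ |

For example, take singleton groups, $n=2p$ and $s\approx n^{3/4}$. A valid penalized estimator needs an effect of order $n^{1/4}\log n$ to find one variable, while least squares tests need $\sqrt{\log n}$.

Further key results are the following.

- When the second term in the first row dominates, the failure occurs at *every* signal with $k$ relevant groups and $\|X\beta\|\le c\,\omega$. The estimator then returns zero with probability at least about $1-q$.
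- The first row is attained, for all $k$ simultaneously, by gSLOPE with $\lambda_i\asymp\sqrt{\log m}+\omega/\sqrt i$. Nonconvex penalties thus improve at most the constant. This sequence has a finite-sample gFDR guarantee for every design with a sufficiently small restricted isometry constant (Theorem 3).
- The lower bound has a version for arbitrary designs (Theorem 2 and Corollary 1).
- If the penalty is a norm, choosing its multiplier from the data does not remove the obstacle. Under the assumptions of the table and with $\omega\ge C\sqrt{\log m}$, an effect of order $\omega$, accompanied by suitable weak effects, is selected with probability at most about $2q$ (Theorem 6).

These statements concern a fixed design and the worst $\beta$, as does the orthogonal guarantee of [1]. The unfavorable $\beta$ depends on $X$, so there is no conflict with results in which $\beta$ is fixed and the error rate is averaged over $X$. The lower bound for (1.2) does not cover local minimizers, Dantzig selectors, or estimators which are thresholded or reweighted in a second stage. We have not optimized the constants.

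### 1.3 Outline

Section 2 reviews earlier work and Section 3 collects definitions and tools. Section 4 proves the lower bound for an arbitrary design. Section 5 constructs the two procedures which give the upper bounds. Section 6 combines these results in the near-orthogonal situation. Two proofs about random matrices are placed in the Appendix.

## 2 Background

### 2.1 Using penalties to control FDR

Bogdan et al. [2] turned the thresholds of Benjamini and Hochberg [3] into the sorted $\ell_1$ penalty and proved FDR control under orthogonal designs. The extension to groups is due to [1] and [4]. Su and Candès [5] showed that SLOPE is adaptively minimax under Gaussian designs, which suggested that one estimator might provide both error control and optimal accuracy.

Kos and Bogdan [6] proved that the FDR of SLOPE with an inflated sequence, averaged over a Gaussian design, tends to zero when the $s$ signals are strong and $s^2\log p/n\to0$. Theorem 5 shows that, for guarantees on a given design, the same sparsity scale is a boundary for all penalties.

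Methods based on tests behave differently. Knockoffs [7] control FDR for a given full-rank design and all $\beta$. Wei [8] proved that the Benjamini–Hochberg procedure applied to Gaussian or $\chi^2$ tests has FDR of order at most $q\log(1/q)$ under any correlation.

### 2.2 Known limitations of penalized methods

Sign consistency of LASSO essentially requires the irrepresentable condition [9]. Su, Bogdan and Candès [10] showed that false discoveries occur early on its path under linear sparsity. Nonconvex penalties avoid these problems when all nonzero effects are large [10, 11], so the difficulty is usually attributed to shrinkage.

The closest earlier result known to us is that of Ji and Jin [12]. They proved that both LASSO and subset selection can have suboptimal Hamming error under banded designs, with a loss of a constant factor in signal strength. Barriers for whole classes of penalties are known for other criteria: for prediction with separable penalties [13] and for estimation with convex penalties [14]. Our lower bound places no structural condition on the penalty.

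Several ingredients of our proofs are borrowed. The scale $s\log m/\sqrt n$, produced by many small coefficients, appears in the confidence interval bounds of Cai and Guo [15]. Checking a fit through its residual sum of squares follows Nickl and van de Geer [16]. The cone and block argument in Theorem 3 is the standard one of [17, 18], and Appendix B uses the second moment method as in [19].

## 3 Notations, mathematical tools and techniques

Group $j$ has $l_j$ columns and $l:=\max_jl_j$. As in [1], groups are standardized, so that $X_j^\top X_j=\mathbf I_{l_j}$ and the *effect* of group $j$ is $\|X_j\beta_j\|=\|\beta_j\|$. This does not restrict (1.2), since an invertible change of coordinates inside groups can be absorbed into $h$.

A vector is *$s$-sparse* if it has at most $s$ nonzero groups. We write $\|b\|_{2,1}:=\sum_j\|b_j\|$. For a set $A$ of groups, $X_A$ is the corresponding submatrix, $P_A$ is the projection onto its span, and $P_A^\perp:=\mathbf I_n-P_A$. Finally,

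$$\theta:=\sqrt{2\log(2m)}.$$

### 3.1 Selection rules

Fix $0<q<\gamma<1$. A *selection rule* is a measurable map $y\mapsto\hat S(y)\subset\{1,\dots,m\}$. We denote by $R$ the number of selected groups and by $V$ the number of selected irrelevant groups. The *power* is the expected fraction of relevant groups which are selected.

**Definition 1.** A rule is *$(q,s)$-valid* for $X$ if $gFDR:=\mathbb E_\beta[V/\max\{R,1\}]\le q$ for every $s$-sparse $\beta$.

**Definition 2.** The *detection threshold* $\mu_k$ of a rule is the infimum of those $\mu$ for which the power is at least $\gamma$ whenever $\beta$ has exactly $k$ relevant groups, all with effects at least $\mu$.

**Definition 3.** A *penalized estimator* is a measurable choice of a global minimizer in (1.2), for some $h:\mathbb R^p\to\mathbb R\cup\{\infty\}$ which is not identically infinite. The penalty may depend on anything except $y$. The associated rule is $\hat S=\{j:\hat b_j\neq0\}$.

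**Definition 4.** We say that $X$ satisfies RIP$(s,\delta)$ if $\|X_A^\top X_A-\mathbf I\|_{op}\le\delta$ for every set $A$ of at most $2s$ groups.

### 3.2 Gaussian vectors and random matrices

**Theorem 1** (standard facts). *Let $x>0$.*

(a) *[20, Theorem 5.6] If $g$ is a standard Gaussian vector and $f$ is 1-Lipschitz, then $\mathbb P(f(g)\ge\mathbb Ef(g)+x)\le e^{-x^2/2}$. In particular $\mathbb P(\chi_D\ge\sqrt D+x)\le e^{-x^2/2}$.*

(b) *[21, Theorem II.13] Let an $n$ by $D$ matrix, $D\le n$, have independent $\mathcal N(0,1/n)$ entries. With probability at least $1-2e^{-x^2/2}$, all its singular values lie within $(\sqrt D+x)/\sqrt n$ of one.*

(c) *[22, Theorem 12.5 and Chapter 13] Take $N$ i.i.d. points in $\mathbb R^D$. With probability at least $1-8(N+1)^{D+1}e^{-Nx^2/32}$, the empirical and true probabilities of every closed half-space differ by at most $x$.*

By the *near-orthogonal situation* we mean the following. The matrix $\tilde X$ has independent $\mathcal N(0,1/n)$ entries, $X_j:=\tilde X_j(\tilde X_j^\top\tilde X_j)^{-1/2}$, and for a fixed $\varepsilon\in(0,1)$

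$$l\le\log m,\qquad 1\le s\le m^{1-\varepsilon},\qquad n\ge Cs\log^2m,\qquad m\ge C. \tag{3.1}$$

Here and below, $c>0$ is a sufficiently small constant and $C$ a sufficiently large one. They depend only on $\varepsilon,q,\gamma$ and may change between occurrences.

Let $\tilde x_j$ be the first column of $\tilde X_j$ and put $\tau:=\frac12\sqrt{\varepsilon\log m}$. Fix an integer $K\ge2$ such that $qK/(K-1)\le(q+\gamma)/2$.

**Lemma 1.** *In the near-orthogonal situation the following statements hold together with probability at least $1-4/m^2$.*

(D1) *$X$ satisfies RIP$(s,\delta)$ with $\delta=25\sqrt{s\log m/n}$. Any $Ks$ groups have linearly independent columns, and $\|\tilde x_j\|\le2$ for all $j$.*

(D2) *For every unit vector $u$ in the span of at most $Ks$ groups, at least $m^{1-\varepsilon/4}/4$ indices $j$ satisfy $\sqrt n\,\tilde x_j^\top u\ge\tau$, and at least $m/16$ indices satisfy $\sqrt n\,\tilde x_j^\top u\ge1$.*

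(D3) *If $n\ge2p$, the smallest singular value of $X$ is at least $1/5$.*

The proof is given in Appendix A.

## 4 Properties of penalized estimators

In this section $X$ is any standardized design with $m\ge B_q:=\lceil4/(1-q)^2\rceil$.

### 4.1 Monotonicity and hidden signals

We use only one property of (1.2), the classical monotonicity of minimizers under a linear perturbation.

**Lemma 2.** *Every penalized estimator satisfies $(y-y')^\top X\big(\hat b(y)-\hat b(y')\big)\ge0$ for all $y,y'$.*

*Proof.* Put $b=\hat b(y)$ and $b'=\hat b(y')$. Both $h(b)$ and $h(b')$ are finite, and

$$\tfrac12\|y-Xb\|^2+h(b)\le\tfrac12\|y-Xb'\|^2+h(b'),\qquad \tfrac12\|y'-Xb'\|^2+h(b')\le\tfrac12\|y'-Xb\|^2+h(b).$$

Adding these inequalities and expanding the squares gives the claim. ∎

The next lemma describes signals which no rule can locate, however large their sum may be.

**Lemma 3.** *Let $N_1,\dots,N_d$ be disjoint blocks of $B\ge2$ groups each, and put $a:=\log B/(6\theta)$. For each group $j$ in these blocks fix $x_j$ in the span of $X_j$ with $\|x_j\|\le a$. Draw $J_i$ uniformly from $N_i$, independently of each other and of $z$, and let*

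$$y=y_0+\sum_{i=1}^dx_{J_i}+z$$

*for a fixed $y_0$. For any rule, the number $H$ of selected groups among $J_1,\dots,J_d$ satisfies*

$$\mathbb E\big[H/\max\{R,1\}\big]\le B^{-1/2}.$$

*If moreover $y_0=0$, $d\le s$ and the rule is $(q,s)$-valid, then $\mathbb P(R\ge1)\le q+B^{-1/2}$.*

*Proof.* For $j\in N_i$ let $\pi_j$ be the conditional probability of $J_i=j$, given $y$ and all $J_{i'}$ with $i'\ne i$. Within the block, $\pi_j$ is proportional to $\exp(x_j^\top\tilde y-\|x_j\|^2/2)$, where

$$\tilde y:=y-y_0-\sum_{i'\ne i}x_{J_{i'}}=x_{J_i}+z.$$

Put $\zeta:=\max_j|x_j^\top z|/a$. Any two of these exponents differ by at most $\frac52a^2+2a\zeta$, so $\pi_j\le B^{-1}\exp(\frac52a^2+2a\zeta)$. Set $\pi_j=0$ outside the blocks. Since $\hat S$ is a function of $y$,

$$\mathbb E\frac{H}{\max\{R,1\}}=\mathbb E\frac{\sum_{j\in\hat S}\pi_j}{\max\{R,1\}}\le B^{-1}e^{5a^2/2}\,\mathbb Ee^{2a\zeta}.$$

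As $B\le m$, we have $a\le\theta/12$, and hence $\frac52a^2\le a\theta$. Also $\mathbb Ee^{\theta\zeta}\le2me^{\theta^2/2}=e^{\theta^2}$, so Jensen's inequality gives $\mathbb Ee^{2a\zeta}\le e^{2a\theta}$. The right-hand side is therefore at most $B^{-1}e^{3a\theta}=B^{-1/2}$.

For the last claim, every realization of the signal is $s$-sparse, and $\mathbf 1_{\{R\ge1\}}\le(V+H)/\max\{R,1\}$. ∎

### 4.2 Arbitrary experiment matrix

For a unit vector $u\in\mathbb R^n$ let $c_j(u):=\|X_j^\top u\|\in[0,1]$, and let $c_{(1)}(u)\ge\dots\ge c_{(m)}(u)$ be the ordered values. Define

$$\Gamma(u):=\max\Big\{\frac{\log B}{B\theta}\sum_{i=1}^{dB}c_{(i)}(u):\ d,B\in\mathbb N,\ 1\le d\le s,\ B\ge B_q,\ dB\le m\Big\}. \tag{4.1}$$

This quantity measures how far hidden signals can move $y$ in the direction $u$.

**Lemma 4.** *For every $(q,s)$-valid rule and every unit vector $u$ there exists $y'$ such that*

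$$\hat S(y')=\emptyset\qquad\text{and}\qquad u^\top y'\ge\frac{\Gamma(u)}{12}-\frac{2\theta}{1-q}.$$

*Proof.* Take $d$ and $B$ attaining (4.1). Split the $dB$ groups with the largest $c_j=c_j(u)$ into $d$ blocks. Apply Lemma 3 with $y_0=0$ and $x_j=aP_ju/c_j$, taking $x_j=0$ if $c_j=0$. Since $B\ge B_q$, we get $\mathbb P(R=0)\ge(1-q)/2$.

The variable $W:=u^\top y=a\sum_ic_{J_i}+u^\top z$ has mean $M=\Gamma(u)/6$. Because $c_j^2\le c_j$,

$$\operatorname{Var}W\le1+aM. \tag{4.2}$$

By Chebyshev's inequality, with probability at least $1-(1-q)/4$,

$$W\ge M-2\sqrt{\frac{1+aM}{1-q}}\ge\frac M2-\frac{2(1+a)}{1-q}\ge\frac M2-\frac{2\theta}{1-q}.$$

The middle step uses $2\sqrt{Mv}\le M/2+2v$, and the last uses $1+a\le1+\theta/12\le\theta$. The probabilities of this event and of $\{R=0\}$ sum to more than one. Any realization of $y$ in their intersection serves as $y'$. ∎

**Theorem 2** (lower bound for any design and any penalty). *Let $\hat b$ be a $(q,s)$-valid penalized estimator. Let $1\le k\le s$ and $k\le r\le m$, and assume that any $r$ groups have linearly independent columns. Denote by $\Gamma_r$ the infimum of $\Gamma(u)$ over unit vectors in the span of $r$ groups. If $\beta$ is $k$-sparse and*

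$$\|X\beta\|+\sqrt r\,(\sqrt l+2\theta)+\frac{2\theta}{1-q}\le\frac{\Gamma_r}{12}, \tag{4.3}$$

*then*

$$\mathbb P_\beta(\hat b\ne0)\le\frac{r+1}{r+1-k}\,q+\frac1m .$$

*Proof.* Suppose that $1\le R\le r$ at some $y$. Then $X\hat b(y)\neq0$, and we put $u:=X\hat b(y)/\|X\hat b(y)\|$. Take $y'$ from Lemma 4. Since $\hat b(y')=0$, Lemma 2 gives the deterministic inequality

$$u^\top y\ge u^\top y'\ge\frac{\Gamma(u)}{12}-\frac{2\theta}{1-q}. \tag{4.4}$$

On the other hand, $u^\top y\le\|X\beta\|+\max_{|A|=r}\|P_Az\|$. By (4.3), this maximum must be at least $\sqrt r(\sqrt l+2\theta)$. Theorem 1(a) and a union bound yield

$$\mathbb P_\beta(1\le R\le r)\le m^re^{-2r\theta^2}\le1/m.$$

If $R\ge r+1$, then $V/R\ge1-k/(r+1)$. Validity at $\beta$ therefore gives $\mathbb P_\beta(R\ge r+1)\le q(r+1)/(r+1-k)$. ∎

For a single variable the bound has a simple interpretation.

**Corollary 1.** *Let all groups be singletons and let $\hat b$ be a penalized estimator with FDR at most $q$ for every $\beta$. Put $L_i:=\sum_j|X_j^\top X_i|$. There are positive constants $c_q,C_q$, depending only on $q$, with the following property. If $i$ is the only relevant variable and $|\beta_i|\le c_qL_i/\theta-C_q\theta$, then $i$ is selected with probability at most $2q+1/m$.*

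*Proof.* Use (4.1) with $s=m$, $B=B_q$ and $d=\lfloor m/B\rfloor$. Then $dB\ge m/2$, so $\Gamma(\pm X_i)\ge L_i\log B/(2B\theta)$. For suitable constants, (4.4) shows that $\hat S=\{i\}$ forces $|X_i^\top z|\ge\theta$. This has probability at most $1/m$. Validity gives $\mathbb P(R\ge2)\le2q$. ∎

For instance, if all columns have the same fixed correlation $\rho\in(0,1)$, the required effect is at least of order $m/\sqrt{\log m}$. Yet every least squares coefficient has variance at most $1/(1-\rho)$.

## 5 Selection under restricted isometry

Throughout this section

$$\alpha:=\tfrac12\min\{q,1-\gamma\},\qquad t:=\sqrt l+\sqrt{2\log(16m/\alpha)}.$$

By Theorem 1(a), the event $\mathcal E:=\{\max_j\|X_j^\top z\|\le t\}$ has probability at least $1-\alpha/16$.

### 5.1 gSLOPE with a power-law sequence

With unit weights, gSLOPE uses the norm $J_\lambda(b):=\sum_i\lambda_i\|b\|_{(i)}$, where $\|b\|_{(1)}\ge\dots\ge\|b\|_{(m)}$ are the ordered group norms.

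**Theorem 3** (gFDR control without orthogonality). *Let $X$ satisfy RIP$(s,\delta)$ with $0<\delta\le\frac1{72}\sqrt{\alpha/\log(es)}$, and put*

$$\lambda_i:=2t+\frac\Lambda{\sqrt i},\qquad\Lambda:=48\,\delta\,t\sqrt{s/\alpha}. \tag{5.1}$$

*For every $s$-sparse $\beta$, on the event $\mathcal E$, every gSLOPE solution satisfies $V\le\alpha R$. For each $\mu>3t$ it misses at most $9\Lambda^2/(\mu-3t)^2$ groups with effects at least $\mu$. Consequently gSLOPE is $(q,s)$-valid, and*

$$\mu_k\le3t+\frac{3\Lambda}{\sqrt{\alpha k}}\qquad\text{for all }1\le k\le s.$$

*Proof.* Let $S$ be the set of relevant groups and $\Delta:=\beta-\hat b$. Put $f:=(X^\top X-\mathbf I)\Delta$. Optimality means that

$$w:=X^\top(y-X\hat b)=X^\top z+\Delta+f \tag{5.2}$$

is a subgradient of $J_\lambda$ at $\hat b$.

*Step 1: a bound on $f$.* Write $J_\lambda=2t\|\cdot\|_{2,1}+J'$, where $J'$ corresponds to the sequence $\Lambda/\sqrt i$. Monotonicity of $J'$ in the group norms, the triangle inequality and the Cauchy–Schwarz inequality give

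$$J'(\beta)-J'(\hat b)\le J'(\Delta_S)\le\Lambda\sqrt{\log(es)}\,\|\Delta\|\le t\sqrt s\,\|\Delta\|.$$

Also $\|\beta\|_{2,1}-\|\hat b\|_{2,1}\le\|\Delta_S\|_{2,1}-\|\Delta_{S^c}\|_{2,1}$. Insert both bounds into $w^\top\Delta\le J_\lambda(\beta)-J_\lambda(\hat b)$. On $\mathcal E$ we obtain

$$\|X\Delta\|^2+t\|\Delta_{S^c}\|_{2,1}\le3t\|\Delta_S\|_{2,1}+t\sqrt s\,\|\Delta\|\le4t\sqrt s\,\|\Delta\|. \tag{5.3}$$

Hence $\|\Delta\|_{2,1}\le5\sqrt s\,\|\Delta\|$.

Split $\Delta=\sum_i\Delta^{(i)}$ into its $s$ largest groups, the next $s$, and so on. Then

$$\sum_i\|\Delta^{(i)}\|\le\|\Delta\|+\|\Delta\|_{2,1}/\sqrt s\le6\|\Delta\|.$$

For $s$-sparse $v,v'$, the RIP gives $|v^\top(X^\top X-\mathbf I)v'|\le\delta\|v\|\|v'\|$. Thus $\|X\Delta\|^2\ge(1-36\delta)\|\Delta\|^2\ge\|\Delta\|^2/2$, and (5.3) yields $\|\Delta\|\le8t\sqrt s$. For every set $F$ of at most $s$ groups it follows that

$$\|f_F\|\le6\delta\|\Delta\|\le\sqrt\alpha\,\Lambda<t\sqrt s. \tag{5.4}$$

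*Step 2: false discoveries.* Let $\hat b_j\ne0$ and $v_j:=\hat b_j/\|\hat b_j\|$. Obtain $b'$ from $\hat b$ by reducing the norm of group $j$ by $x\in(0,\|\hat b_j\|)$. Group $j$ has rank at most $R$ in $b'$. Pairing the norms of $\hat b$ with $\lambda$ according to the ranks in $b'$, the rearrangement inequality gives $J_\lambda(\hat b)\ge J_\lambda(b')+\lambda_Rx$. The subgradient inequality then implies $v_j^\top w_j\ge\lambda_R$.

If $j$ is irrelevant, then $\Delta_j=-\hat b_j$, and (5.2) shows that

$$\|f_j\|\ge\lambda_R-t=t+\Lambda/\sqrt R.$$

By (5.4) there cannot be $s$ such groups. Applying (5.4) to all of them gives $V\Lambda^2/R\le\alpha\Lambda^2$.

*Step 3: missed groups.* Let $F$ consist of the unselected groups with effects at least $\mu$, so that $\Delta_F=\beta_F$. Since $J_\lambda$ is a norm, $w^\top b\le J_\lambda(b)$ for all $b$. Taking unit vectors parallel to $w_j$ on $F$ gives

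$$\sum_{j\in F}\|w_j\|\le\sum_{i\le|F|}\lambda_i\le2t|F|+2\Lambda\sqrt{|F|}.$$

Together with (5.2) and (5.4), this yields $\mu|F|\le3t|F|+3\Lambda\sqrt{|F|}$, which is the claimed bound on $|F|$.

Finally, $gFDR\le\alpha+\mathbb P(\mathcal E^c)\le q$. At the stated effect size the power is at least $(1-\alpha)^2\ge\gamma$. ∎

### 5.2 A rule outside the penalized class

A general rule can use the residuals to check that no substantial hidden signal is present. The procedure below serves as a benchmark, and we make no claim about its computational cost.

---

**Procedure 1** Selection with a residual check

**input:** $y,X,s,\delta$

1. Put $\nu:=\sqrt{8n/\alpha}$ and $T_r:=\big(4t+\delta\sqrt{8\nu/r}\big)/\sqrt\alpha$.
2. Call a set $A$ of $r\in\{1,\dots,s\}$ groups *admissible* if $\|P_A^\perp y\|^2\le n+\nu$ and every group of the least squares estimate on $X_A$ has norm at least $T_r$.
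3. Return an admissible set of the largest size, or $\emptyset$ if there is none. Break ties in a fixed order.

---

**Theorem 4.** *If $X$ satisfies RIP$(s,\delta)$ with $\delta\le1/2$, then Procedure 1 is $(q,s)$-valid and $\mu_k\le T_k+2t$ for all $1\le k\le s$.*

*Proof.* Fix an $s$-sparse $\beta$ with support $S$. Besides $\mathcal E$, consider three events:

- $\big|\|z\|^2-n\big|\le\nu$;
- $|z^\top P_A^\perp X\beta|\le t\sqrt{|A|}\,\|P_A^\perp X\beta\|$ for all nonempty $A$;
- every group of $(X_S^\top X_S)^{-1}X_S^\top z$ has norm at most $2t$.

By Chebyshev's inequality and Gaussian tail bounds, they fail with probabilities at most $\alpha/4$, $2\sum_{r\ge1}(\alpha/16)^r$ and $\alpha/16$, respectively. All four events therefore hold with probability at least $1-\alpha$, and we work on their intersection.

Let $A$ be admissible, with $r=|A|$, and put $E:=\|P_A^\perp X\beta\|^2$. On $\mathcal E$ we have $\|P_Az\|^2\le2t^2r$. Hence

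$$n+\nu\ge\|P_A^\perp y\|^2\ge E-2t\sqrt{rE}+n-\nu-2t^2r,$$

which gives $E\le4\nu+8t^2r$.

Write $P_A^\perp X\beta=X\Delta$, where $\beta-\Delta$ is supported on $A$. The vector $\Delta$ is supported on $A\cup S$, so $\|\Delta\|^2\le2E$. Since $X_A^\top X\Delta=0$, the RIP also gives $\|\Delta_A\|\le\delta\|\Delta\|$. The least squares estimate on $A$ differs from $\beta_A$ by $(X_A^\top X_A)^{-1}X_A^\top z-\Delta_A$. This difference has norm at most

$$2t\sqrt r+\delta\sqrt{8\nu+16t^2r}\le\sqrt{\alpha r}\,T_r.$$

Thus $A$ contains at most $\alpha r$ irrelevant groups, and $gFDR\le2\alpha\le q$.

If all $k$ effects are at least $T_k+2t$, then $S$ is admissible. The returned set then has at least $k$ elements, of which at least $(1-\alpha)k$ are relevant. The power is at least $(1-\alpha)^2\ge\gamma$. ∎

## 6 Near-orthogonal situation

### 6.1 Strength of signals

Recall that $\omega=s\log m/\sqrt n$ and that $\gamma$ is any fixed number in $(q,1)$.

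**Theorem 5** (main theorem). *In the near-orthogonal situation (3.1), with probability at least $1-1/m$ over the design, the following statements hold for all $1\le k\le s$.*

(i) *Every $(q,s)$-valid penalized estimator has*

$$\mu_k\ge c\Big(\sqrt{\log m}+\frac\omega{\sqrt k}\Big).$$

*If $\omega\ge C\sqrt{k\log m}$, then moreover $\mathbb P_\beta(\hat b\ne0)<\gamma$ for every $k$-sparse $\beta$ with $\|X\beta\|\le c\,\omega$.*

(ii) *gSLOPE with the sequence (5.1), for $\delta=25\sqrt{s\log m/n}$, is $(q,s)$-valid and has $\mu_k\le C(\sqrt{\log m}+\omega/\sqrt k)$.*

(iii) *Procedure 1, with the same $\delta$, is $(q,s)$-valid and has $\mu_k\le C(\sqrt{\log m}+\sqrt{\omega/k})$. If $s\sqrt n\le m^{1-\varepsilon}$, every $(q,s)$-valid rule has $\mu_k\ge c(\sqrt{\log m}+\sqrt{\omega/k})$.*

(iv) *Every $(q,s)$-valid rule has $\mu_k\ge c\sqrt{\log m}$. If $n\ge2p$, there is a rule with $gFDR\le q$ for all $\beta$ and $\mu_k\le C\sqrt{\log m}$.*

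*Proof.* We work on the event of Lemma 1, intersected in part (iii) with the event constructed in Appendix B. The total failure probability is at most $5/m^2\le1/m$.

(iv) Use Lemma 3 with $d=k$, $B=\lfloor m/k\rfloor\ge\lfloor m^\varepsilon\rfloor$ and $\|x_j\|=a$. Then $a\ge c\sqrt{\log m}$ and $\mathbb P(R\ge1)\le q+B^{-1/2}<\gamma$. Some realization of the signal therefore has $k$ effects equal to $a$ and power below $\gamma$.

If $n\ge2p$, select the groups whose full least squares estimate has norm above $5t$. By (D3) and Theorem 1(a), with probability at least $1-\alpha$ every group is estimated with error at most $5t$. There are then no false discoveries, and all effects above $10t$ are selected.

(i) By (D1), $c_j(u)\ge\tilde x_j^\top u/2$. Take $d=s$ and $B=\lceil m^{\varepsilon/2}\rceil$ in (4.1). For large $m$ we have $sB\le m^{1-\varepsilon/4}/4$. Since $\theta\le2\sqrt{\log m}$, property (D2) gives

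$$\Gamma(u)\ge\frac{\log B}{\theta}\cdot\frac{s\tau}{2\sqrt n}\ge\frac{\varepsilon^{3/2}}{16}\,\omega \tag{6.1}$$

for every unit vector $u$ in the span of at most $Ks$ groups.

Apply Theorem 2 with $r=Kk$. The last two terms on the left of (4.3) are $O(\sqrt{k\log m})$. Hence (4.3) holds when $\omega\ge C\sqrt{k\log m}$ and $\|X\beta\|\le c\,\omega$. In that case

$$\mathbb P_\beta(\hat b\ne0)\le\frac{qK}{K-1}+\frac1m<\gamma,$$

which is the second claim.

A signal with $k$ effects equal to $\mu$ has $\|X\beta\|\le\mu\sqrt{2k}$ by (D1). Thus $\mu_k\ge c\,\omega/\sqrt k$ whenever $\omega\ge C\sqrt{k\log m}$. Combining this with (iv) proves the first claim for all values of $\omega$.

(ii) Condition (3.1) ensures the assumption on $\delta$ in Theorem 3. Moreover $t\asymp\sqrt{\log m}$ and $\Lambda\asymp\omega$.

(iii) The upper bound follows from Theorem 4, because $\delta^2\nu\asymp\omega$. The lower bound is proved in Appendix B. ∎

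**Remark 1.** A gSLOPE solution with weights $w_j$ is nonzero as soon as $\|X_j^\top y\|>w_j\lambda_1$ for some $j$. For equal group sizes and weights, both the basic and the corrected sequences of [1] have $w_j\lambda_1=O(\sqrt{\log m})$. By (i), they are not $(q',s)$-valid at any fixed level $q'<1$, once (3.1) holds for that level and $s^2\log m/n$ is large enough.

**Remark 2.** Part (i) also separates gFDR control from adaptive estimation. If $\omega\ge C\sqrt{\log m}$ and $\beta$ has one relevant group, with effect $c\,\omega$, then every valid penalized estimator has

$$\mathbb E\|X(\hat b-\beta)\|^2\ge(1-\gamma)c^2\omega^2.$$

The optimal risk for one relevant group is of order $\log m$.

**Remark 3.** Suppose that gFDR control is required for all $\beta$, as in the orthogonal theorem of [1]. Then (4.1) allows $B=B_q$ and $d=\lfloor m/(16B_q)\rfloor$. The second count in (D2) gives $\Gamma(u)\ge c\,m/\sqrt{n\log m}$. The second claim of (i) therefore holds with $\omega$ replaced by $m/\sqrt{n\log m}$.

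### 6.2 The estimation of the tuning parameter

In practice the multiplier of the penalty is chosen from the data, for example by cross-validation or by the iterative variance estimate of [1]. Lemma 2 then no longer applies. For norms an obstacle of the same order remains, although it now occurs at some signals rather than at all of them.

**Theorem 6.** *Consider the near-orthogonal situation on the event of Lemma 1, with $\omega\ge C\sqrt{\log m}$. Let $h$ be any norm and $\hat\lambda(y)\ge0$ any measurable function. Let $\hat b(y)$ be a measurable choice of a minimizer of $\frac12\|y-Xb\|^2+\hat\lambda(y)h(b)$. If $\hat b$ is $(q,s)$-valid, then there is an $s$-sparse $\beta$ for which a group with effect at least $c\,\omega$ is selected with probability at most $q+\gamma$.*

*Proof.* Let $b^*$ minimize $h$ among unit vectors supported on a single group, and put $u^*:=Xb^*$.

Suppose that $\hat S(y)=\{i\}$, and write $u:=X\hat b/\|\hat b\|$ and $e:=y-X\hat b$. Optimality gives $e^\top Xb\le\hat\lambda h(b)$ for all $b$, with equality at $\hat b$. Hence

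$$e^\top u^*\le\hat\lambda h(b^*)\le\hat\lambda h(\hat b)/\|\hat b\|=e^\top u.$$

Adding the inequality $(X\hat b)^\top u^*\le(X\hat b)^\top u$ shows that, whatever the value of $\hat\lambda$,

$$\hat S(y)=\{i\}\ \Longrightarrow\ y^\top u^*\le\|X_i^\top y\|. \tag{6.2}$$

Our assumptions imply $s\ge2$. By (D2) we can form $s-1$ blocks of $B=\lceil m^{\varepsilon/2}\rceil$ groups, all with $c_j(u^*)\ge\tau/(2\sqrt n)$. Let $Xv=\sum_ix_{J_i}$ be the random signal of Lemma 3, with $x_j=aP_ju^*/c_j(u^*)$. As in (6.1), the variable $W:=(Xv+z)^\top u^*$ has mean $M\ge c_1\omega$, where $c_1=\varepsilon^{3/2}/192$. Its variance obeys (4.2).

Choose $s$ further groups outside the blocks, and draw one of them, $I$, uniformly and independently. Let $\beta$ equal $v$ plus an effect of size $\mu:=c_1\omega/8$ in group $I$. Put $U:=\|X_I^\top(Xv+z)\|$. Averaging over $I$ and using the RIP gives

$$\mathbb EU^2\le\delta^2\,\mathbb E\|v\|^2/s+l\le a^2+l.$$

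By (6.2), the event $\hat S=\{I\}$ implies $W\le U+2\mu$. It therefore implies $W\le M/2$ or $U\ge M/4$. Since $a^2$ and $l$ are $O(\log m)$, for large $C$ we get

$$\mathbb P(\hat S=\{I\})\le\frac{4(1+aM)+16(a^2+l)}{M^2}\le\frac{\gamma-q}2 .$$

If $R\ge2$, then $(V+H)/R\ge1/2$, with $H$ as in Lemma 3. Validity and Lemma 3, applied conditionally on $I$, give

$$\mathbb P(R\ge2)\le2q+2B^{-1/2}\le2q+\frac{\gamma-q}2.$$

Thus $\mathbb P(I\in\hat S)\le q+\gamma$ on average, and hence for some realization of $(I,\beta)$. ∎

When $n\ge2p$, the rule from Theorem 5(iv) selects the same group with probability at least $1-\alpha$, since its guarantee does not depend on the other effects.

## References

[1] D. Brzyski, *Selecting relevant groups of explanatory variables via convex optimization methods with the false discovery rate control*. PhD thesis, 2015.

[2] M. Bogdan, E. van den Berg, C. Sabatti, W. Su, and E. J. Candès, "SLOPE – adaptive variable selection via convex optimization," *Annals of Applied Statistics*, vol. 9, 2015.

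[3] Y. Benjamini and Y. Hochberg, "Controlling the false discovery rate: a practical and powerful approach to multiple testing," *Journal of the Royal Statistical Society, Series B*, vol. 57, 1995.

[4] D. Brzyski, A. Gossmann, W. Su, and M. Bogdan, "Group SLOPE – adaptive selection of groups of predictors," *Journal of the American Statistical Association*, vol. 114, 2019.

[5] W. Su and E. J. Candès, "SLOPE is adaptive to unknown sparsity and asymptotically minimax," *Annals of Statistics*, vol. 44, 2016.

[6] M. Kos and M. Bogdan, "On the asymptotic properties of SLOPE," arXiv:1908.08791, 2020.

[7] R. F. Barber and E. J. Candès, "Controlling the false discovery rate via knockoffs," *Annals of Statistics*, vol. 43, 2015.

[8] Z. Wei, "Uniform FDR consistency of the Benjamini–Hochberg procedure under Gaussian dependence," arXiv:2611.40273, 2026.

[9] P. Zhao and B. Yu, "On model selection consistency of Lasso," *Journal of Machine Learning Research*, vol. 7, 2006.

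[10] W. Su, M. Bogdan, and E. J. Candès, "False discoveries occur early on the Lasso path," *Annals of Statistics*, vol. 45, 2017.

[11] P.-L. Loh and M. J. Wainwright, "Support recovery without incoherence: a case for nonconvex regularization," *Annals of Statistics*, vol. 45, 2017.

[12] P. Ji and J. Jin, "UPS delivers optimal phase diagram in high-dimensional variable selection," *Annals of Statistics*, vol. 40, 2012.

[13] Y. Zhang, M. J. Wainwright, and M. I. Jordan, "Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators," *Electronic Journal of Statistics*, vol. 11, 2017.

[14] M. Celentano and A. Montanari, "Fundamental barriers to high-dimensional regression with convex penalties," *Annals of Statistics*, vol. 50, 2022.

[15] T. T. Cai and Z. Guo, "Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity," *Annals of Statistics*, vol. 45, 2017.

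[16] R. Nickl and S. van de Geer, "Confidence sets in sparse regression," *Annals of Statistics*, vol. 41, 2013.

[17] E. J. Candès and T. Tao, "The Dantzig selector: statistical estimation when $p$ is much larger than $n$," *Annals of Statistics*, vol. 35, 2007.

[18] P. J. Bickel, Y. Ritov, and A. B. Tsybakov, "Simultaneous analysis of Lasso and Dantzig selector," *Annals of Statistics*, vol. 37, 2009.

[19] Yu. I. Ingster, A. B. Tsybakov, and N. Verzelen, "Detection boundary in sparse regression," *Electronic Journal of Statistics*, vol. 4, 2010.

[20] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[21] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[22] L. Devroye, L. Györfi, and G. Lugosi, *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

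## A The proof of Lemma 1

(D1) Apply Theorem 1(b), with $x=\sqrt{8s\log m}$, to each of the at most $m^{2s}$ sets of $2s$ groups. With probability at least $1-2/m^2$, all singular values of these submatrices of $\tilde X$ lie within $\eta:=5\sqrt{s\log m/n}\le0.1$ of one. The same is then true for single groups, so $\|\tilde x_j\|\le2$.

After standardization the singular values lie between $(1-\eta)/(1+\eta)$ and its reciprocal. Their squares are therefore within $5\eta=\delta$ of one. Linear independence holds almost surely, since $Ksl\le n$.

(D2) Fix a set $A$ of $Ks$ groups and condition on $\tilde X_A$. Let the columns of $Q$ be an orthonormal basis of its span, which has dimension $D\le Ks\log m$. The vectors $\sqrt n\,Q^\top\tilde x_j$, $j\notin A$, are i.i.d. standard Gaussian, and there are at least $m/2$ of them.

Apply Theorem 1(c) with $x=m^{-\varepsilon/4}/2$ and take a union bound over $A$. For large $m$ the failure probability is at most

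$$8m^{Ks}(m+1)^{Ks\log m+1}\exp\big(-m^{1-\varepsilon/2}/256\big)\le m^{-2},$$

because $s\le m^{1-\varepsilon}$. Let $\Phi$ be the standard normal distribution function. For large $m$ we have $1-\Phi(\tau)\ge m^{-\varepsilon/4}$ and $1-\Phi(1)-x\ge1/8$. The two counts follow.

(D3) Use Theorem 1(b) with $x=0.04\sqrt n$. The smallest singular value of $\tilde X$ exceeds $1/4$, except with probability $2e^{-0.0008n}\le m^{-2}$. Standardization divides it by at most $1+\eta\le1.1$. ∎

## B The proof of the lower bound in Theorem 5(iii)

Assume that $s\sqrt n\le m^{1-\varepsilon}$ and fix $k\le s$. In view of part (iv) we may suppose that $\omega\ge k\log m$, which implies $s\ge\sqrt n$. We construct a signal with $k$ relevant groups which is statistically indistinguishable from a mixture of hidden signals.

Let $\kappa\in(0,1/8)$ be a small constant, chosen below, and put $\varrho:=\frac12\sqrt{\kappa\varepsilon\omega}$. Let $\beta$ have equal positive coefficients on the first columns of $X_1,\dots,X_k$ and zeros elsewhere, scaled so that $\|X\beta\|=\varrho$. On (D1) its effects are at least $\varrho/\sqrt{2k}$. Put $u:=X\beta/\varrho$.

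Condition on the first $k$ groups and on $g_j:=\sqrt n\,\tilde x_j^\top u$ for $j>k$. The components $\tilde x_j^\perp$ orthogonal to $u$, for $j>k$, remain independent, with law $\mathcal N(0,(\mathbf I_n-uu^\top)/n)$.

Let $B:=\lceil m^{\varepsilon/2}\sqrt n\rceil$, so that $sB\le2m^{1-\varepsilon/2}$. We may assume that at least $sB$ of the $g_j$ are at least $\tau$. This event is determined by the conditioning and is implied by (D2). Arrange the first $sB$ such indices into $s$ blocks, and put

$$a_j:=\frac{\varrho\sqrt n}{sg_j},\qquad x_j:=a_j\tilde x_j,\qquad\text{so that}\quad a_j^2\le a_0^2:=\frac{\kappa\sqrt n}s\le\kappa .$$

For $J=(J_1,\dots,J_s)$ drawn as in Lemma 3,

$$\sum_ix_{J_i}=X\beta+\xi_J,\qquad\xi_J:=\sum_ia_{J_i}\tilde x_{J_i}^\perp .$$

For a given design, let $\mathbb Q$ be the law of $X\beta+\xi_J+z$. If $J'$ is an independent copy of $J$, then

$$1+\chi^2(\mathbb Q,\mathbb P_\beta)=\mathbb E_{J,J'}\exp(\xi_J^\top\xi_{J'}).$$

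We average this expression over the vectors $\tilde x_j^\perp$. Given $J$ and $J'$, the $n-1$ coordinates of $(\xi_J,\xi_{J'})$ in $u^\perp$ are independent centered Gaussian pairs. Their variances $v,v'$ are at most $\kappa/\sqrt n$. Their covariance satisfies $0\le\rho\le a_0^2L/n$, where $L:=|\{i:J_i=J_i'\}|$. The Gaussian integral equals

$$\big((1-\rho)^2-vv'\big)^{-(n-1)/2}\le\big(1-2\rho-\kappa^2/n\big)^{-n/2}\le\exp(2a_0^2L+\kappa^2).$$

The last step uses $1-x\ge e^{-2x}$ for $0\le x\le1/2$. Since $L$ is binomial with parameters $s$ and $1/B$,

$$\mathbb Ee^{2a_0^2L}\le\exp(4a_0^2s/B)\le e^{4\kappa}.$$

The total variation distance $T$ between $\mathbb Q$ and $\mathbb P_\beta$ therefore satisfies $\mathbb ET\le\frac12\sqrt{e^{5\kappa}-1}$. We choose $\kappa$ so that this is at most $(\gamma-q)/4$.

Next we show that $T$ is concentrated. The total variation distance between two Gaussian laws with identity covariance is at most the distance between their means. Changing each $\tilde x_j^\perp$ by $d_j$ thus changes $T$ by at most

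$$\frac{a_0}B\sum_j\|d_j\|\le a_0\sqrt{\frac sB}\Big(\sum_j\|d_j\|^2\Big)^{1/2}\le\Big(\sum_j\|d_j\|^2\Big)^{1/2}.$$

By Theorem 1(a), $T\le(\gamma-q)/2$ except with probability $\exp(-n(\gamma-q)^2/32)\le m^{-3}$. A union bound over $k$ costs at most $m^{-2}$.

Fix a design with this property and with the properties of Lemma 1. For large $m$ we have $\|x_j\|\le2a_0\le\log B/(6\theta)$, so Lemma 3 applies. For every $(q,s)$-valid rule,

$$\mathbb P_\beta(R\ge1)\le\mathbb Q(R\ge1)+T\le q+B^{-1/2}+\frac{\gamma-q}2<\gamma.$$

Hence $\mu_k\ge\varrho/\sqrt{2k}\ge c\sqrt{\omega/k}$. Together with part (iv), this proves the claim. ∎
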